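# Model Selection for Factor Analysis: When Are Criteria Based on Reweighted Principal Components Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi and Jeong select the number of factors in a panel of $N$ series and $T$ periods by penalizing the log residual variances of a once-reweighted principal component fit. They state that any penalty $h$ per factor with $N+T\ll h\ll NT$ is consistent. This paper shows that the statement fails even for independent Gaussian errors, and replaces it by a necessary and sufficient condition. We assume $\ln N=o(T)$, a fixed set of candidates, series with bounded mean squares, and possibly dependent errors with a smooth joint density and spectral norm $O_p(\sqrt{N+T})$. If $T=o(N^2)$, or if the penalty is no heavier than that of BIC, the criterion is consistent in every such model with strong factors if and only if $h/(NT)\to0$ and $h/(N+T)-3\ln_+(T/N)\to\infty$. In this sense BIC is consistent exactly when $T=o(N^2)$, the Hannan–Quinn criterion with constant $c$ exactly when $T=o(N(\ln N)^{c/3})$, and AIC and corrected AIC never. Sufficiency extends to weak factors whose sums of squares dominate $h$. With $m$ reweightings the constant 3 becomes $2^{m+1}-1$; for $m\ge2$ our sufficiency proof also needs $N\le T^{5/4}$. Finally, a variance floor with no new tuning constant makes the original penalty conditions sufficient for nondegenerate errors, with no density assumption, no relation between $N$ and $T$, and no bound on the candidates.

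**Keywords**: Factor model, Bayesian information criterion, Hannan–Quinn criterion, generalized principal components, minimal penalty, Heywood case

# 1 Introduction

Most uses of a large factor model begin with an estimate of the number of factors. Bai and Ng (2002) introduced consistent information criteria based on the pooled residual variance, and Guo, Chen and Tang (2023) studied such criteria with weak factors. Bai, Choi and Fujikoshi (2018) and Morimoto, Hung and Huang (2024) gave gap conditions for criteria that are functions of the sample eigenvalues. Other eigenvalue methods are due to Onatski (2010), Ahn and Horenstein (2013), and Fan, Guo and Zheng (2022).

Choi and Jeong (2019) start instead from a likelihood in which each series has its own variance. They estimate the model by the feasible generalized principal components of Choi (2012), and derive versions of AIC, corrected AIC (CAIC), BIC and the Hannan–Quinn criterion ($HQ_c$). These are not functions of the sample eigenvalues, so the results above do not apply to them. Their main theoretical statement is that a penalty $h$ per factor is consistent if $N+T\ll h\ll NT$. They deduce that BIC and $HQ_c$ are consistent when $\ln N/T\to0$ and $\ln T/N\to0$. We refer throughout to the December 2012 draft of their paper.

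Our first aim is to show that these conditions are insufficient. When $T/N\to\infty$, a superfluous factor can attach itself to a single series. Principal components then leave that series a residual variance of order $N/T$, and one reweighting reduces it to order $(N/T)^3$. The fit improves by about $3T\ln(T/N)$, which can exceed even the BIC penalty.

The second and main aim is to prove that this is the worst case. We allow heteroskedastic, serially and cross-sectionally dependent errors with a smooth density (Assumptions 1 and 2). When $\ln N=o(T)$ and $T=o(N^2)$, each superfluous factor gains at most $3T\ln_+(T/N)+O_p(N+T)$. This gives a necessary and sufficient condition on the penalty, and the exact ranges of $(N,T)$ in which BIC and $HQ_c$ are consistent over this class of models.

The third aim is to repair the criteria. With a vanishing floor on the residual variances, the original penalty conditions suffice for every relation between $N$ and $T$ (under Assumptions 1 and 3).

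That the likelihood is unbounded when the factors are parameters goes back to Anderson and Rubin (1956). The closest work on the estimator is Owen and Wang (2016). They use the same alternating algorithm, observe that it drives some variances toward zero, discuss lower bounds on the variances, and recommend early stopping on the basis of simulations. Bai and Li (2012) and, for fixed $N$, Nguyen and Hirose (2026) keep the variances in a compact set. Barigozzi and Cho (2020) and Liao *et al.* (2026) study overfitted unweighted principal components. The first-step rate $N/T$ is familiar from spiked covariance models (Paul, 2007). To our knowledge, the rate after reweighting, its matching lower bound, and the resulting penalty condition are new.

Section 2 gives the model and the estimator, and Section 3 the criteria. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

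Limits are taken along any sequence with $N,T\to\infty$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $l$-th largest eigenvalue and singular value are $\mu_l(\cdot)$ and $\sigma_l(\cdot)$, and $\ln_+x=\max(\ln x,0)$. A *leading projector of rank $r$* of a symmetric matrix is the orthogonal projector onto eigenvectors for its $r$ largest eigenvalues, with ties broken arbitrarily.

# 2 The model, notation and feasible estimation

The $T\times N$ data matrix is

$$X=\Xi+\mathcal E,\qquad \Xi=F^o\Lambda^{o\prime},$$

with columns $x_i=\xi_i+e_i$. The rank $r^o\ge1$ of $\Xi$ is fixed. The factors are called *strong* if $NT/\sigma^2_{r^o}(\Xi)=O_p(1)$.

Fix the number $m\ge1$ of reweightings. For a candidate $r$, put $w_i^{(0)}=1$ and carry out the following steps for $k=0,\dots,m$.

Step 1: Let $P^{(k)}$ be a leading projector of rank $r$ of $\sum_i w_i^{(k)}x_ix_i'$.

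Step 2: Put $s_i^{(k)}(r)=|(I-P^{(k)})x_i|^2/T$ and $w_i^{(k+1)}=1/s_i^{(k)}(r)$.

If a residual variance is zero, we stop and retain the current fit. For $m=1$, $s_i^{(1)}(r)$ is Choi and Jeong's estimator $\hat\sigma^2_{fi}(r)$.

**Assumption 1.** $\max_i(|\xi_i|^2+|e_i|^2)=O_p(T)$ and $\|\mathcal E\|^2=O_p(N+T)$.

**Assumption 2.** Given $\Xi$, $\operatorname{vec}\mathcal E$ has a density $e^{-U}$, where $U$ is twice continuously differentiable and $\nabla^2U\preceq K_0I$ for a constant $K_0$.

**Assumption 3.** $T/\min_i\operatorname{dist}^2(e_i,\operatorname{range}\Xi)=O_p(1)$.

The spectral norm bound is a common way to limit dependence (Moon and Weidner, 2015). Assumption 2 holds in each of the following cases, with the errors independent of $\Xi$:

- Gaussian errors whose $NT\times NT$ covariance matrix has eigenvalues bounded away from zero.
- Invertible linear transformations, with bounded inverse, of i.i.d. logistic or Student variables.
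- Arbitrary errors plus independent Gaussian white noise of fixed variance.

When $\ln N=o(T)$, Assumption 2 implies Assumption 3 (Lemma II.1). These assumptions are not nested with Assumptions A–D of Bai and Ng (2002), which Choi and Jeong adopt. The counterexample in Theorem 2 satisfies both sets.

# 3 Model selection criteria

Up to terms free of $r$, the criteria have the form

$$MSC(r)=T\sum_{i=1}^N\ln s_i^{(m)}(r)+rh,\qquad h=h(N,T)>0,$$

and $\hat r$ minimizes $MSC(r)$ over $0\le r\le r_{\max}$. The ratio $h/(N+T)$ equals $2$ for AIC, $\ln(NT)$ for BIC and $c\ln\ln(NT)$ for $HQ_c$, where $c>0$. CAIC replaces $rh$ by $NT(r+T)/(T-r-2)$, whose increments are $O(N)$ for fixed $r$.

We also consider the *floored criterion*

$$MSC^*(r)=T\sum_{i=1}^N\ln\max\left\{s_i^{(m)}(r),\ \tau\frac{|x_i|^2}{T}\right\}+rh,\qquad \tau=\frac{N+T}{h},$$

with minimizer $\hat r^*$. It uses the same estimates and the same penalty. For BIC, $\tau=1/\ln(NT)$.

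# 4 Consistency

## 4.1 Necessary and sufficient conditions

Choi and Jeong's conditions are equivalent to

$$\text{(i)}\quad \frac h{NT}\to0,\qquad\qquad\text{(ii)}\quad\frac h{N+T}\to\infty .$$

Put $\kappa_m=2^{m+1}-1$, so that $\kappa_1=3$. We replace (ii) by

$$\text{(ii}^*\text{)}\quad \frac h{N+T}-\kappa_m\ln_+\frac TN\to\infty .$$

**Theorem 1.** *Let $r_{\max}>r^o$ be fixed and $\ln N=o(T)$.*

*(a) Suppose that $T=o(N^2)$ and, if $m\ge2$, that $N\le T^{5/4}$. If Assumptions 1 and 2 and (ii\*) hold and $\sigma^2_{r^o}(\Xi)/h\xrightarrow{p}\infty$, then $\Pr(\hat r=r^o)\to1$. For strong factors the last condition follows from (i).*

*(b) If (i) or (ii\*) fails, there is a model with strong factors and cross-sectionally independent Gaussian errors, satisfying Assumptions 1 and 2, in which $\Pr(\hat r=r^o)\not\to1$.*

The new term comes from the following model, denoted $\mathcal M_\theta$. Let $F^o$ be nonrandom with bounded entries and $F^{o\prime}F^o=TI$. Let the first row of $\Lambda^o$ be zero, and let the other rows run cyclically through the coordinate vectors of $\mathbb R^{r^o}$. The errors are independent centered Gaussian variables, with variance $\theta$ in the first series and variance one in the others.

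**Theorem 2.** *Let $T/N\to\infty$ and $\theta>1$. In $\mathcal M_\theta$,*

$$\sum_i\ln s_i^{(m)}(r^o)-\sum_i\ln s_i^{(m)}(r^o+1)\ \ge\ \kappa_m\ln\frac TN-O_p(1).$$

*Hence $\Pr(\hat r=r^o)\to0$ if $r_{\max}>r^o$ and $h/(N+T)-\kappa_m\ln(T/N)\to-\infty$. The same holds if each series is first divided by its root mean square.*

For example, when $T=N^3$, BIC and every $HQ_c$ satisfy (i) and (ii), yet select $r^o$ with probability tending to zero. The gap in Choi and Jeong's argument is their inequality (III.2), which bounds a difference of log variances from below by a multiple of the difference of the variances. For negative differences, such a bound requires the overfitted variances to stay away from zero.

## 4.2 The four criteria

Let $\mathcal C$ be the class of models with strong factors that satisfy Assumptions 1 and 2. Call a criterion *consistent on $\mathcal C$* if it is consistent in each of them.

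**Corollary.** *Let $m=1$, let $r_{\max}>r^o$ be fixed, and let $\ln N=o(T)$.*

*(a) If $T=o(N^2)$ or $h\le(N+T)\ln(NT)$, then $MSC$ is consistent on $\mathcal C$ if and only if (i) and (ii\*) hold.*

*(b) BIC is consistent on $\mathcal C$ if and only if $T=o(N^2)$.*

*(c) $HQ_c$ is consistent on $\mathcal C$ if and only if $T=o(N(\ln N)^{c/3})$.*

*(d) AIC and CAIC are not consistent on $\mathcal C$ along any such sequence $(N,T)$.*

**Proof:** For BIC, the left side of (ii\*) is $\min\{\ln(NT),\,2\ln(N^2/T)\}$. So for any $h\le(N+T)\ln(NT)$, (ii\*) forces $T=o(N^2)$, which in turn gives (i). Parts (a) and (b) now follow from Theorem 1. For $HQ_c$, (ii\*) says that $T/N=o((\ln NT)^{c/3})$, which is equivalent to the condition in (c). For (d), the penalty increments are $O(N+T)$, and the proof that (ii\*) is necessary uses only the increment from $r^o$ to $r^o+1$. ∎

## 4.3 The floored criterion

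**Theorem 3.** *Suppose that Assumptions 1 and 3 and (ii) hold and that $\sigma^2_{r^o}(\Xi)/h\xrightarrow{p}\infty$. Then $\Pr(\hat r^*=r^o)\to1$ for every fixed $m$ and every sequence $r_{\max}$ with $r^o\le r_{\max}\le\min(N,T)$. With probability tending to one, the floor is inactive for all $r\le r^o$.*

For strong factors, the floored BIC and $HQ_c$ are therefore consistent under Assumptions 1 and 3 on the whole range claimed for the original criteria.

# 5 Summary and further remarks

After one reweighting, a superfluous factor can gain $3T\ln_+(T/N)$ in addition to the usual $O_p(N+T)$. Under the conditions of Theorem 1(a) it cannot gain more. For $\ln N=o(T)$, this determines exactly when each of Choi and Jeong's four criteria is consistent on $\mathcal C$. Further reweighting enlarges the extra gain, and a vanishing floor removes it.

Two questions about the unfloored criterion remain open. We have not proved that (ii\*) suffices when $T/N^2\not\to0$, where it calls for a heavier penalty than that of BIC. Nor have we proved sufficiency for $m\ge2$ and $N>T^{5/4}$. Theorems 1(b) and 3 are free of both restrictions.

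# 6 Appendix I: Bounds on the fit

Write $Y=X/\sqrt T$, $G=\Xi/\sqrt T$ and $Z=\mathcal E/\sqrt T$, with columns $y_j,g_j,z_j$. The matrix $Y_J$ has the columns in $J$, and $Y_{-i}$ omits column $i$. Let $F$ be an orthonormal basis of the range of $G$, and $M_F=I-FF'$. Put

$$\gamma=N/T,\quad n=\min(N,T),\quad\rho=n/T,\quad \nu=\sigma^2_{r^o}(G),\quad a_j=|z_j|^2,\quad \ell(r)=\sum_j\ln\frac{s_j^{(m)}(r)}{a_j}.$$

Then $MSC(r)=T\ell(r)+rh$ plus a term free of $r$.

For a constant $K\ge1$ and a sequence $\omega\to\infty$, let $\mathcal A$ be the event that $\nu\ge\omega(1+\gamma)$ and

$$|g_j|^2,\ |z_j|^2,\ |y_j|^2\le K,\quad |M_Fz_j|^2\ge1/K\quad\text{for all }j,\qquad \|Z\|^2\le K(1+\gamma).\tag{I.1}$$

In Theorems 1(a) and 3, $\liminf\Pr(\mathcal A)$ is arbitrarily close to one if $K$ is large and $\omega$ grows slowly. It therefore suffices to argue on $\mathcal A$. In the appendices, $c$ and $C$ are positive constants that may change from line to line, and all statements are for large $N$ and $T$.

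**Lemma I.1** *Assume (I.1) and let $0<c_1\le1/K$. For any orthogonal projector $P$ of rank $r$, put $M=I-P$, $s_j=|My_j|^2$ and $\bar s_j=\max(s_j,c_1)$. Then*

$$\sum_j\ln(\bar s_j/a_j)\ge c\|MG\|_F^2-C(r+1)(1+\gamma),$$

$$\sum_j|\ln(\bar s_j/a_j)|\le C\|MG\|_F^2+C(r+1)(1+\gamma),$$

*with constants depending only on $K$, $c_1$ and $r^o$.*

**Proof:** Let $b_j=|Mg_j|^2$. Then $s_j-a_j-b_j=-|Pz_j|^2+2z_j'Mg_j$. The absolute diagonal entries of $Z'MG$ sum to at most its nuclear norm, so

$$\sum_j|s_j-a_j-b_j|\le r\|Z\|^2+2\sqrt{r^o}\,\|Z\|\,\|MG\|_F .$$

Since $a_j+b_j\ge c_1$, we have $|\ln\bar s_j-\ln(a_j+b_j)|\le|s_j-a_j-b_j|/c_1$. Also $b_j/(2K)\le\ln(1+b_j/a_j)\le Kb_j$. Sum over $j$ and bound the cross term by $2uv\le tu^2+v^2/t$ with $t$ small. ∎

**Lemma I.2** *On $\mathcal A$, let $W=\operatorname{diag}(w_j)$ with all $w_j\ge1/K$. Let $P=I-M$ be a leading projector of rank $r$ of $YWY'$, and let $K_1$ be a constant.*

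*(a) If $r\le r^o$ and all $w_j\le K_1$, then $|My_j|^2\ge|M_Fz_j|^2-o(1)$ uniformly in $j$.*

*(b) If $r=r^o+d$ with $d\ge0$, and at most $d$ weights exceed $K_1$, then $\mu_{r+1}(YWY')$ and $\|MG\|_F^2$ are at most $C(1+\gamma)$, and $\|MF\|=o(1)$.*

**Proof:** (a) Let $f$ be one of the $r$ leading unit eigenvectors, with eigenvalue $\alpha$. Then $\alpha\ge(\sqrt\nu-\|Z\|)^2/K$ and

$$\alpha|M_Ff|=|M_FZWY'f|\le\sqrt{K_1\alpha}\,\|Z\|.$$

Hence $\|M_FP\|=o(1)$, and $|My_j|\ge|M_FMy_j|\ge|M_Fz_j|-o(1)$.

(b) The matrix $YW^{1/2}$ is within $\sqrt{K_1}\|Z\|$ of a matrix of rank at most $r$. Thus $\|MYW^{1/2}\|^2=\mu_{r+1}(YWY')\le K_1\|Z\|^2$. It follows that $\|MG\|\le\|MY\|+\|Z\|\le C\|Z\|$. Finally, $G$ has rank $r^o$ and $\|MF\|\le\|MG\|/\sqrt\nu$. ∎

**Lemma I.3** *On $\mathcal A$, $s_j^{(k)}(r)\ge|M_Fz_j|^2-o(1)\ge1/(2K)$ uniformly in $j$, $k\le m$ and $r\le r^o$. Moreover*

$$|\ell(r^o)|\le C(1+\gamma),\qquad \ell(r)\ge c\nu-C(1+\gamma)\quad(r<r^o).$$

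**Proof:** All weights are at least $1/K$, because $s_j^{(k)}\le|y_j|^2$. The first claim follows by induction on $k$ from Lemma I.2(a) with $K_1=2K$. For the others apply Lemma I.1 with $c_1=1/(2K)$. Use Lemma I.2(b) when $r=r^o$, and $\|MG\|_F^2\ge\nu$ when $r<r^o$. ∎

In particular, for $r<r^o$,

$$MSC(r)-MSC(r^o)\ge cT\nu-C(N+T)-r^oh .\tag{I.2}$$

This excludes underfitting when (ii) holds and $T\nu/h\xrightarrow{p}\infty$.

# 7 Appendix II: A lower bound for the residual variances

Assumption 2 is in force here, and $r\ge1$ is fixed.

**Lemma II.1** *Let $V\subset\mathbb R^T$ be a $k$-dimensional subspace determined by $\Xi$ and $Y_{-i}$. Given $\Xi$ and $Y_{-i}$, the projection of $x_i$ on $V$ has density at most $C^k$, even after further conditioning on its projection on $V^\perp$. Consequently, for any such subspace of dimension at least $k$,*

$$\Pr\big(|P_Vy_i|\le\epsilon\sqrt{k/T}\big)\le(C\epsilon)^k .\tag{II.1}$$

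**Proof:** The conditional density is $e^{-\phi}$ with $\nabla^2\phi\preceq K_0I$. At every point $x$,

$$1\ge\int e^{-\phi(x)-\nabla\phi(x)'v-K_0|v|^2/2}\,dv\ge e^{-\phi(x)}(2\pi/K_0)^{k/2}.$$

A ball of radius $\epsilon\sqrt k$ in $\mathbb R^k$ has volume at most $(C\epsilon)^k$. ∎

The next lemma rests on the classical formula for the eigenvectors of a rank-one update (Golub, 1973).

**Lemma II.2** *Let $B\succeq0$, $|y|^2\le K$, $w\ge1/K$ and $0<\Delta\le1$. Let $P$ be a leading projector of rank $r$ of $B+wyy'$. There is an interval $I_*$ of length at most $\Delta$ such that the spectral projector $Q$ of $B$ for $(-\infty,\mu_r(B))\setminus I_*$ satisfies*

$$|Qy|\le 8Kw\,|(I-P)y|/\Delta .$$

**Proof:** Let $(\alpha_l,f_l)$, $l\le r$, be the eigenpairs defining $P$, and put

$$\psi(b)=w\sum_{l\le r}\frac{(f_l'y)^2}{\alpha_l-b},\qquad b<\alpha_r .$$

If $Bv=bv$ with $b<\mu_r(B)\le\alpha_r$, then $(\alpha_l-b)v'f_l=w(v'y)(y'f_l)$. Therefore

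$$v'(I-P)y=(1-\psi(b))\,v'y.\tag{II.2}$$

The function $\psi$ is nondecreasing, and $\psi'\ge\psi^2/(Kw)$ by the Cauchy–Schwarz inequality. Put $t=\Delta/(8Kw)\le1/8$ and $I_*=\{b<\alpha_r:|1-\psi(b)|\le t\}$. On this possibly empty interval $\psi'\ge1/(4Kw)$, so its length is at most $\Delta$. By (II.2), $|(I-P)y|\ge t|Qy|$. ∎

Call positive weights $w^0$ *separable* if each $w_j^0$ is a function of $(\Xi,e_j)$ alone. Put $p=\lfloor n/50\rfloor$.

**Lemma II.3** *For separable $w^0$ and $0<\epsilon<1$ there is an event $\mathcal N(w^0,\epsilon)$, of probability at most $2N^2(C\epsilon)^p$, outside which the following holds for all weights $w$ simultaneously. Suppose that, for all $j$,*

$$|y_j|^2\le K,\qquad w_j,\,w_j^0\ge1/K,\qquad|\ln(w_j/w_j^0)|\le\delta,$$

*and that $\mu_{r+1}(YWY')\le L$, where $L\ge1$ and $\delta L\le c\epsilon^3\rho$. Then every leading projector $P$ of rank $r$ of $YWY'$ satisfies*

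$$|(I-P)y_i|^2\ge c\,\epsilon^6\rho/w_i^2\qquad\text{for all }i.$$

**Proof:** Fix $i$, and put $B_0=\sum_{j\ne i}w_j^0y_jy_j'$ and $\beta_l=\mu_l(B_0)$. We discard at most $2N$ events of the form (II.1), each with $k\ge p$. Their union over $i$ is $\mathcal N(w^0,\epsilon)$.

*Step 1: singular values.* For a matrix of full column rank, $\sum_l\sigma_l^{-2}=\sum_jd_j^{-2}$, where $d_j$ is the distance of column $j$ from the span of the others (Tao and Vu, 2010, Lemma A.4).

Let $|J|=2q$, and let $V$ be a $T\times4q$ orthonormal matrix determined by $\Xi$ and the columns outside $J$. After discarding $2q$ events, all these distances for $V'Y_J$ are at least $\epsilon\sqrt{2q/T}$. Hence

$$\sigma_q^2(V'Y_J)\ge\epsilon^2q/T.\tag{II.3}$$

*Step 2: two spectral windows.* We find intervals $I_1,I_2\subset[0,\infty)$, determined by $B_0$, and $\Delta=c\epsilon^2\le1$ with these properties. Each interval contains at least $p$ eigenvalues of $B_0$. The two are at least $\Delta$ apart. Both lie at least $\Delta\sqrt\rho$ below $\beta_{r+1}$.

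Suppose first that $N>T/2$. For $q\in\{p,7p\}$, take a set $J\not\ni i$ of size $2q$. Put $B_1=B_0-\sum_{j\in J}w_j^0y_jy_j'$, and let $V$ hold its $4q$ leading eigenvectors. By separability, (II.3) applies. Interlacing gives

$$\beta_q\ge\mu_q(V'B_0V)\ge\mu_{4q}(B_1)+\frac{\epsilon^2q}{KT}\ge\beta_{6q}+c\epsilon^2 .$$

Since $r+1\le p$, we may take $I_1=[\beta_{7p},\beta_{6p}]$ and $I_2=[\beta_{43p},\beta_{42p}]$.

Suppose next that $N\le T/2$. After discarding $N-1$ events, each column of $Y_{-i}$ is at distance at least $\epsilon/\sqrt2$ from the span of the others. The identity in Step 1 gives $\sigma_{N-p}(Y_{-i})\ge c\epsilon$, so $\beta_{N-p}\ge c\epsilon^2$.

Split the indices other than $i$ into sets $J$ and $J_1$ with $|J|=6p$. Then $\sigma_{12p}(Y_{J_1})\ge\sigma_{18p}(Y_{-i})\ge c\epsilon$. Apply (II.3) with $q=3p$ and the $12p$ leading left singular vectors of $Y_{J_1}$. This gives

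$$\sigma_{3p}(Y_{J_1}'Y_J)\ge c\epsilon^2\sqrt\rho .$$

Let $\Gamma$ be the Gram matrix of the vectors $(w_j^0)^{1/2}y_j$, $j\ne i$. Fewer than $3p$ singular values of $\Gamma-\beta_{r+1}I$ exceed $\beta_{r+1}-\beta_{N-2p}$. Its $(J_1,J)$ block has $3p$-th singular value at least $\sigma_{3p}(Y_{J_1}'Y_J)/K$. Thus $\beta_{r+1}-\beta_{N-2p}\ge c\epsilon^2\sqrt\rho$, and we may take $I_1=[\beta_{N-p},\beta_{N-2p}]$ and $I_2=\{0\}$.

In both cases, the spectral projectors $Q_1,Q_2$ of $B_0$ for $I_1,I_2$ are determined by $\Xi$ and $Y_{-i}$. After discarding two more events,

$$|Q_ay_i|\ge\epsilon\sqrt{p/T}\ge\epsilon\sqrt{\rho/51}\qquad(a=1,2).\tag{II.4}$$

*Step 3: passage to the weights $w$.* Apply Lemma II.2 to $B=\sum_{j\ne i}w_jy_jy_j'$, $y_i$ and $w_i$, with $\Delta/3$ in place of $\Delta$. One of the two windows, say $I_a$, is at distance at least $\Delta/3$ from $I_*$.

Since $e^{-\delta}B_0\preceq B\preceq e^\delta B_0$, we have $\beta_{r+1}\le2L$ and $\mu_r(B)\ge\beta_{r+1}-2\delta L$. So $I-Q$ is the spectral projector of $B$ for a set at distance at least $\Delta_1=\Delta\sqrt\rho/3$ from $I_a\subset[0,2L]$.

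The matrices $(B+LI)^{-1}$ and $(B_0+LI)^{-1}$ differ by at most $2\delta/L$ in norm. For them, the corresponding spectral sets are at least $\Delta_1/(12L^2)$ apart. By the $\sin\Theta$ theorem of Davis and Kahan (1970), if one set is an interval, the norm of the product of the two projectors is at most the perturbation divided by the separation. Hence $\|Q_a(I-Q)\|\le24\delta L/\Delta_1$, and (II.4) yields

$$\epsilon\sqrt{\rho/51}\le|Qy_i|+\sqrt K\,\|Q_a(I-Q)\|\le\frac{Cw_i|(I-P)y_i|}{\epsilon^2}+\frac{C\delta L}{\epsilon^2\sqrt\rho}.$$

The last term is at most half the left side when $\delta L\le c\epsilon^3\rho$ with $c$ small. ∎

# 8 Appendix III: Sufficiency

## Proof of Theorem 1(a)

By (I.2), only $r=r^o+d$ with $d\ge1$ needs attention. We show that on $\mathcal A$, outside an event of vanishing probability,

$$\ell(r)\ge-d\,\kappa_m\ln(1/\rho)-C(1+\gamma).\tag{III.1}$$

With Lemma I.3 this gives

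$$MSC(r)-MSC(r^o)\ge d\{h-\kappa_mT\ln_+(T/N)\}-C(N+T),$$

which is positive by (ii\*). We drop the argument $r$ from $s_j^{(k)}(r)$.

**At most $d$ variances are small.** Use (II.1), $\ln N=o(T)$ and a union bound. With probability tending to one, each $y_i$ is at distance at least $c$ from the span of $F$ and any $r_{\max}$ other columns. The columns have bounded length on $\mathcal A$. So the smallest singular value of $[F,Y_J]$ is at least some $c_0>0$ whenever $|J|\le r_{\max}$. Put $c_1=\min\{1/(2K),\,c_0^2/(4r_{\max})\}$.

Suppose that at most $d$ weights at step $k$ exceed $1/c_1$, as is true for $k=0$. Lemma I.2(b) gives $\|MF\|=o(1)$ for $M=I-P^{(k)}$. If a set $J$ of $d+1$ series had $s_j^{(k)}<c_1$, then $\|M[F,Y_J]\|\le c_0/2+o(1)$. But $[F,Y_J]$ has $r+1$ columns and $P^{(k)}$ has rank $r$, so this norm is at least $c_0$, a contradiction.

By induction and Lemmas I.1 and I.2(b), every step that is reached satisfies

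$$\#\{j:s_j^{(k)}<c_1\}\le d,\qquad \mu_{r+1}(YW^{(k)}Y')\le L,\qquad\sum_j|\ln(\bar s_j^{(k)}/a_j)|\le L,\tag{III.2}$$

where $L=C(1+\gamma)\ge1$.

It remains to bound the smallest variance. The actual weights are not separable, and we deal with this differently in two ranges. By passing to subsequences, the ranges can be treated one at a time.

**The range $N\le T^{5/4}$.** Fix $\epsilon$ so small that the probability in Lemma II.3 is at most $2N^22^{-p}$. Put $\delta=c\epsilon^3\rho/L$ and $R=\lceil L/\delta\rceil$.

Consider the constant weights 1, together with all separable weights $w_j^0=e^{\delta v_j}/a_j$ of the following kind: $v\in\mathbb Z^N$, $\max_j|v_j|\le T/\delta$, and $\sum_j|v_j|\le R$ after at most $d$ coordinates are deleted. The logarithm of the size of this family is at most

$$R\ln\frac{e(2N+R)}R+O(\ln NT).$$

If $N\le T$, then $R=O(T/N)=o(N)$. If $T<N\le T^{5/4}$, then $R=O(\sqrt T)$. In both cases the logarithm is $o(n)$. Thus, with probability tending to one, none of the events $\mathcal N(w^0,\epsilon)$ for this family occurs.

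We claim that then $\min_js_j^{(k)}\ge c\rho^{\kappa_k}$ for $k\le m$. For $k=0$, use Lemma II.3 with $w=w^0=1$.

Given the claim for $k-1$, let $v_j$ be $\delta^{-1}\ln(a_jw_j^{(k)})$ rounded toward zero. By (III.2) and $\rho\ge1/T$, the resulting $w^0$ is in the family. Each $w_j^0$ lies between $1/a_j$ and $w_j^{(k)}$, so it is at least $1/K$. Lemma II.3 gives

$$s_i^{(k)}\ge c\rho\,\big(s_i^{(k-1)}\big)^2\ge c\rho^{1+2\kappa_{k-1}}=c\rho^{\kappa_k}.$$

The claim and (III.2) prove (III.1).

**The range $N>T^{5/4}$, with $m=1$.** Here $\rho=1$ and $\gamma>N^{1/5}$. By (III.2), it suffices to prove that $\min_js_j^{(1)}\ge N^{-C}$.

Write $y_j=\sqrt{t_j}\,u_j$ with $|u_j|=1$, and let $\mathcal F$ be the $\sigma$-field generated by $\Xi,u_1,\dots,u_N$. The reweighted matrix is $A(P^{(0)})$, where

$$A(\Pi)=\sum_j\frac{y_jy_j'}{|(I-\Pi)y_j|^2}=\sum_j\frac{u_ju_j'}{|(I-\Pi)u_j|^2}.$$

The lengths $t_j$ therefore enter only through $P^{(0)}$. We use their randomness to show that, given $\mathcal F$, $P^{(0)}$ cannot concentrate on the projectors that lead to a very small variance.

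Put $D=r(T-r)$, $\epsilon=N^{-500r}$ and $\eta=\epsilon^4$. The rank-$r$ projectors have an $\eta$-net $\mathcal G$ with at most $(N^2/\eta)^D$ elements. Indeed, every $r$-dimensional subspace has a basis matrix with $r$ rows forming the identity and the other $D$ entries in $[-1,1]$, as one sees by choosing a maximal minor. It is enough to put those entries on a grid of mesh $c\eta/\sqrt T$.

*Step 1: a fixed projector.* By Lemma II.3 with $w=w^0=1$ and a small constant in place of $\epsilon$, we may assume $\min_j|(I-P^{(0)})u_j|^2\ge c_2>0$.

For $\Pi\in\mathcal G$, let $\mathcal D_\Pi\in\mathcal F$ be the event that there are a rank-$r$ projector $\tilde\Pi$ and a leading projector $P$ of rank $r$ of $A(\tilde\Pi)$ with

$$\|\tilde\Pi-\Pi\|\le\eta,\qquad\min_j|(I-\tilde\Pi)u_j|^2\ge c_2,\qquad\min_j|(I-P)u_j|^2<\epsilon^7 .$$

The weights $w_j^0=|(I-\Pi)y_j|^{-2}$ are separable. On $\mathcal A$, apply Lemma II.3 with $w_j=|(I-\tilde\Pi)y_j|^{-2}\le K/c_2$, $\delta=C\eta$, and $N/c_2$ in place of $L$. It shows that

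$$\Pr(\mathcal D_\Pi\cap\mathcal A)\le2N^2(C\epsilon)^p.\tag{III.3}$$

*Step 2: a nondegeneracy event.* Let $\mathcal H$ be the set of $T\times T$ matrices $H$ of rank at most $r$ with $H^2=0$ and $\|H\|_F=1$. Let $\mathcal V\in\mathcal F$ be the event that $\max_j|u_j'Hu_j|\ge1/(KT^3)$ for all $H\in\mathcal H$.

For $H\in\mathcal H$, the matrix $(H+H')/2$ has rank at most $2r$ and squared Frobenius norm $1/2$. So it has an eigenvalue of modulus at least $1/(2\sqrt r)$. As a function of the corresponding coordinate of $x_j$, $y_j'Hy_j$ is quadratic, with leading coefficient of modulus at least $c/T$.

By Lemma II.1, the event $|y_j'Hy_j|\le2T^{-3}$ has probability at most $C/T$ given the other columns. It therefore occurs for all $j$ with probability at most $(C/T)^N$. The set $\mathcal H$ has a $1/(KT^3)$-net of size $T^{CT}$, and $N/T\to\infty$. Hence $\Pr(\mathcal A\setminus\mathcal V)\to0$.

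*Step 3: the conditional law of $P^{(0)}$.* Fix $\Pi\in\mathcal G$. The linear map

$$\mathcal Lt=\sum_jt_j(I-\Pi)u_ju_j'\Pi=(I-\Pi)YY'\Pi$$

takes values in the $D$-dimensional space $\{H:H=(I-\Pi)H\Pi\}$. Its adjoint is $H\mapsto(u_j'Hu_j)_j$. On $\mathcal V$, its $D$ singular values are thus at least $1/(KT^3)$. By the Cauchy–Binet formula, some $\mathcal F$-measurable set $J$ of $D$ coordinates gives a minor of modulus at least $(KT^3\sqrt N)^{-D}$.

Since $(I-P^{(0)})YY'P^{(0)}=0$, the inequality $\|P^{(0)}-\Pi\|\le\eta$ implies $\|\mathcal Lt\|_F\le2KN\eta$ on $\mathcal A$. Given $\mathcal F$ and the other lengths, this confines $(t_j)_{j\in J}$ to a set of volume at most $(4K^2T^3N^{3/2}\eta)^D$.

Under the same conditioning, the radii $R_j=|x_j|$, $j\in J$, have density proportional to $e^{-U}\prod_{j\in J}R_j^{T-1}$. Take a point at which all $R_j^2\ge T/K$. On the cube of half-side one around it, the negative log density has Hessian at most $(K_0+4K)I$. Integrating the Taylor bound of Lemma II.1 over this cube shows that the density at the point is at most $C^D$. So $(t_j)_{j\in J}$ has density at most $(C\sqrt T)^D$ where all $t_j\ge1/K$. As $T\le N$, we obtain

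$$\Pr\big(\mathcal A\cap\{\|P^{(0)}-\Pi\|\le\eta\}\mid\mathcal F\big)\le(N^6\eta)^D\quad\text{on }\mathcal V.\tag{III.4}$$

*Step 4: summation.* Let $\mathcal U=\{\Pr(\mathcal A\mid\mathcal F)\ge1/N\}$. Then $\Pr(\mathcal A\setminus\mathcal U)\le1/N$ and $\Pr(\mathcal D_\Pi\cap\mathcal U)\le N\Pr(\mathcal D_\Pi\cap\mathcal A)$.

If $\min_js_j^{(1)}<\epsilon^7/K$ on $\mathcal A$, then $\mathcal D_\Pi$ occurs for some $\Pi\in\mathcal G$ within $\eta$ of $P^{(0)}$. By (III.3) and (III.4), this has probability at most

$$o(1)+(N^2/\eta)^D\,(N^6\eta)^D\,2N^3(C\epsilon)^p .$$

The bound tends to zero, because $8D\le8rT$ while $500rp\ge9rT$. This proves (III.1) in the second range. ∎

## Proof of Theorem 3

Work on $\mathcal A$, with $c_1=1/(2K)$. Since $\tau\to0$, Lemma I.3 shows that the floor is inactive for $r\le r^o$. Then (I.2) excludes underfitting.

Let $r>r^o$, and let $Q$ be the projector onto the sum of the fitted space and the range of $F$. Then $s_j^{(m)}(r)\ge a_j-|Qz_j|^2$ and $\sum_j|Qz_j|^2\le2r\|Z\|^2$. Hence at most $Cr(1+\gamma)$ variances are below $c_1$. After flooring, each of them is at least $\tau/K$. Lemmas I.1 and I.3 give

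$$MSC^*(r)-MSC^*(r^o)\ge(r-r^o)h-Cr(N+T)\{1+\ln(1/\tau)\},$$

with $C$ free of $r$. Now $r\le(r^o+1)(r-r^o)$ and

$$(N+T)\{1+\ln(1/\tau)\}=h\tau\{1+\ln(1/\tau)\}=o(h).$$

So the difference is positive for all $r>r^o$ simultaneously. ∎

# 9 Appendix IV: Necessity

## Proof of Theorem 2

In $\mathcal M_\theta$ with $\gamma\to0$, standard Gaussian bounds give $\|Z_{-1}\|\xrightarrow{p}1$, $a_1\xrightarrow{p}\theta$ and $F'y_1\xrightarrow{p}0$. They also give $a_j\xrightarrow{p}1$, $F'z_j\xrightarrow{p}0$ and $y_1'z_j\xrightarrow{p}0$, uniformly in $j\ge2$. Put

$$S=\frac1{\gamma a_1}\sum_{j\ge2}(y_j'y_1)^2,\qquad \zeta=\frac{2\theta S}{(\theta-1)^2}.$$

The direction of $y_1$ is uniform and independent of $Y_{-1}$, so $E(S)\le2$. The inequalities below hold with probability tending to one.

Take $r=r^o+1$. Suppose that at step $k$ we have $w_1\ge1$ and $w_j=1+o_p(1)$ uniformly in $j\ge2$, as is true for $k=0$. Put

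$$B=\sum_{j\ge2}w_jy_jy_j',\qquad A=B+w_1y_1y_1',\qquad M=I-P^{(k)},\qquad \mu=\mu_{r+1}(A).$$

Then $\mu\le\mu_{r^o+1}(B)\le1+o_p(1)$. Since $M$ commutes with $A$, we have $(w_1a_1I-A)My_1=-MBy_1$. Also $MBM\preceq MAM\preceq\mu I$. Therefore

$$(w_1a_1-\mu)|My_1|\le|MBy_1|\le(\mu\,y_1'By_1)^{1/2}.\tag{IV.1}$$

As $y_1'By_1=(1+o_p(1))\gamma\theta S$, this gives $s_1^{(k)}\le\zeta\gamma/w_1^2$.

Next, $\|MG\|\le\|MY_{-1}\|+\|Z_{-1}\|\le3$. So $MF$ and $My_1$ are both $o_p(1)$. Since $P^{(k)}$ has rank $r^o+1$, it is within $o_p(1)$ of the projector onto the span of $F$ and $y_1$. Thus $s_j^{(k)}=1+o_p(1)$ uniformly in $j\ge2$, and the supposition holds at step $k+1$. By induction,

$$s_1^{(m)}(r^o+1)\le(\zeta\gamma)^{\kappa_m}.$$

By Lemma I.3, $s_1^{(m)}(r^o)\ge1$ and $\min_js_j^{(m)}(r^o)\ge1/2$. The panel without its first series satisfies (I.1) with $K=3$. Apply Lemma I.1 to that panel, using the first inequality for $r^o$ and the second for $r^o+1$. We obtain

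$$\ell(r^o)-\ell(r^o+1)\ge\kappa_m\ln(T/N)+\kappa_m\ln(1/\zeta)-C_0,\tag{IV.2}$$

where $C_0$ does not depend on $\theta$. This proves the displayed inequality of the theorem. The conclusion about $\hat r$ follows because $\gamma\ln(1/\gamma)\to0$.

Standardizing changes $MSC$ by a term free of $r$ and amounts to starting from the weights $w_j=2/|y_j|^2$. These tend to one for $j\ge2$, and $w_1a_1=2$. So (IV.1) again gives $s_1^{(0)}=O_p(\gamma)$, and the induction continues as before. Lemma I.3 holds for any initial weights bounded above and away from zero. ∎

## Proof of Theorem 1(b)

If (ii\*) fails, then $h\le\kappa_mT\ln_+(T/N)+C_1(N+T)$ along a subsequence. Along a further subsequence, either $\gamma\to0$ or $\gamma\ge\gamma_0>0$.

*The case $\gamma\to0$.* In $\mathcal M_\theta$, $S\le4$ with probability at least $1/2$. On this event, $\zeta$ is as small as we wish if the fixed constant $\theta$ is large. By (IV.2), $MSC(r^o+1)<MSC(r^o)$ with probability at least $1/2-o(1)$.

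*The case $\gamma\ge\gamma_0$.* Keep the common component of $\mathcal M_\theta$, and let

$$\mathcal E=\tilde{\mathcal E}+\sqrt\theta\,f\chi'.$$

Here $f$ is a nonrandom unit vector orthogonal to $F$, and $\tilde{\mathcal E}$ and $\chi\in\mathbb R^N$ have independent standard normal entries. The columns of $\mathcal E$ are independent $N(0,I+\theta ff')$ vectors, and Assumptions 1 and 2 hold. By Lemma I.3, $\min_js_j^{(m)}(r^o)\ge1/2$ with probability tending to one.

Now write $Y=\tilde G+\tilde Z$, with $\tilde G=G+\sqrt{\theta/T}\,f\chi'$ of rank $r^o+1$ and $\tilde Z=\tilde{\mathcal E}/\sqrt T$. With probability tending to one, this decomposition satisfies (I.1) with $K=3$, and $\sigma^2_{r^o+1}(\tilde G)\ge\theta\gamma/2$. The unweighted fit of rank $r^o+1$ has $\|M\tilde G\|\le2\|\tilde Z\|$. Lemma I.1 gives, with constants free of $\theta$,

$$\sum_j\ln s_j^{(m)}(r^o)-\sum_j\ln s_j^{(0)}(r^o+1)\ge c\theta\gamma-C(1+\gamma).$$

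Reweighting cannot increase the second sum. Indeed, the optimality of $P^{(k+1)}$ gives

$$\sum_j\ln\big(s_j^{(k+1)}/s_j^{(k)}\big)\le\sum_j\big(s_j^{(k+1)}/s_j^{(k)}-1\big)\le0.$$

So the fit term of $MSC$ falls by at least $c\theta N-C(N+T)$ from $r^o$ to $r^o+1$. Here $T$ and $h$ are $O(N)$, so this exceeds $h$ when $\theta$ is large.

*Failure of (i).* Suppose that $h\ge c_3NT$ along a subsequence. Take $\mathcal M_1$ with its loadings multiplied by $\lambda$, where $0<\lambda^2<c_3$. Then

$$\ell(r^o-1)\le\sum_j\ln(|y_j|^2/a_j)\le N(\lambda^2+o_p(1)),$$

while $\ell(r^o)=o_p(N)$ by Lemma I.3. Hence $MSC(r^o-1)<MSC(r^o)$ with probability tending to one along the subsequence. ∎
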